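\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[body={15.5cm,21cm},top=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{lemma}[Theorem]{Lemma}
\newtheorem{proposition}[Theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\G}{\mathscr{G}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{Finite dimensional decoupling fields of monotone mean field games: rigidity and classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when the decoupling field of a mean field type FBSDE depends on the law through finitely many statistics. We treat smooth solutions of the master equations of Lasry--Lions monotone games, in any dimension, with or without additive common noise. Suppose that the running cost is a strictly monotone function of finitely many generalized moments. For the standard quadratic Hamiltonian and constant scalar volatility, we show that any finite dimensional reduction, even a local and nonlinear one, forces the running cost to be quadratic in the state, up to a potential in the non-interacting coordinates. For analytic convex Hamiltonians with standard growth and analytic moment functions and volatility, there is no reduction on the torus. For an arbitrary strictly convex Hamiltonian, a non-redundant reduction to moments involves at most $d(d+3)/2$ of them. In the quadratic case without common noise, we list all possible moments in terms of Jordan algebras, and construct global classical solutions for every entry of the list.
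\end{abstract}

\noindent\textbf{MSC-classification}: 60H30, 49N80, 35Q89.

\section{Introduction}

The decoupling field of a mean field type FBSDE takes a probability measure as one of its arguments, so the associated master equation is infinite dimensional \cite{CDLL}. Hua and Luo \cite{HL} study systems that are linear in the unknowns and nonlinear in their expectations. They show that the measure can then be replaced by its mean, and their global well-posedness results rest on this replacement. A version with common noise is given in \cite{HL2}, and Lasry, Lions and Seeger \cite{LLS} exhibit other reductions for deterministic games.

It is natural to ask how far this approach can reach. Economists know the question as exact aggregation \cite{Go53}, and the numerical method of Krusell and Smith \cite{KS} presumes that it holds approximately. As Moll and Ryzhik \cite{MR} point out, a low dimensional coupling does not by itself simplify the master equation. We are not aware of a result that identifies the games which do admit a reduction.

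Our model case is the system
\begin{equation}\label{FBSDE}
\left\{\begin{aligned}
X_s&=\eta-\int_t^sY_r\,dr+\sigma(W_s-W_t)+\sigma_0(W^0_s-W^0_t),\\
Y_s&=\nabla G(X_T,\mu_T)+\int_s^T\nabla F(r,X_r,\mu_r)\,dr-\int_s^TZ_r\,dW_r-\int_s^TZ^0_r\,dW^0_r
\end{aligned}\right.
\end{equation}
in $\R^d$, where $\mu_r$ is the conditional law of $X_r$ given $W^0$, and
\begin{equation}\label{Fform}
F(t,x,\mu)=V(x)+P\Big(t,\int\psi\,d\mu\Big)\cdot\psi(x).
\end{equation}
Its decoupling field is $\nabla U(t,x,\mu)$, where $U$ solves the master equation. For $\psi(x)=x$, quadratic $V$ and a terminal cost of the same kind, this is a system of the type considered in \cite{HL}. We call the field \emph{finite dimensional} if it depends on $\mu$ only through finitely many continuous statistics. These may be nonlinear in $\mu$, may change with time, and need only be defined on a small open set.

We work with smooth solutions that are monotone in the sense of Lasry and Lions, and obtain the following results.
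\begin{enumerate}
\item If $P$ is strictly monotone and the field of \eqref{FBSDE} is finite dimensional, then there is an orthogonal decomposition $x=(x',x'')$ such that $\psi$ is quadratic in $x'$ and $V$ is a quadratic polynomial in $x'$ plus a function of $x''$ (Theorem \ref{main}). Without common noise there is a converse (Proposition \ref{converse}).
\item For a general convex Hamiltonian and the same coupling, under analyticity and growth assumptions, the field is never finite dimensional on the torus. The same holds on $\R^d$ when the interaction and the field are bounded (Theorem \ref{bounded}).
\item For any strictly convex Hamiltonian and any state dependent volatility, a non-redundant reduction to generalized moments uses at most $d(d+3)/2$ of them. Equality forces a quadratic structure (Theorem \ref{rep}). This is a dynamic analogue of Gorman's rank theorem for demand systems \cite{Go81}.
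\item For \eqref{FBSDE} with $\sigma_0=0$, the possible families of moments correspond exactly to Jordan algebras of symmetric matrices together with an invariant subspace. Each family occurs for a globally solvable master equation (Theorem \ref{list}).
\end{enumerate}

The closest results concern nonlinear filtering. Following Brockett \cite{Br}, one studies a Lie algebra of differential operators attached to the Zakai equation. Ocone \cite{Oc} proved that if this algebra is finite dimensional, the functions it contains are quadratic; see also \cite{Be,TWY}. Similar Lie algebraic methods are used for interest rate models \cite{BS,FT}. In those problems the equation is driven by an arbitrary input. In a game the input is fixed by the equilibrium, and we are only given one finite dimensional family of solutions.

The main new step is that monotonicity makes this family invariant under arbitrary small changes of the input (Lemma \ref{tangent}). With common noise, the argument resembles the constant rank method of Caffarelli and Friedman \cite{CF}. We then extract the quadratic part of the equation by a double bracket, as in \cite{AS}. This yields an invariant subspace in the sense of \cite{GS}, and we classify these subspaces using an observation of Kaplan and Yorke \cite{KY}. The Jordan structure of quadratic polynomials under $\nabla f\cdot\nabla\tilde f$ also appears in \cite{MeR}.

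We do not treat interaction through the controls. Nor do we treat non-monotone systems, some of which are covered by \cite{HL}; rigidity fails for such systems in general (Subsection \ref{sec:ex}).

Section 2 fixes the notations. Section 3 proves the rigidity theorems and discusses examples. Section 4 deals with reductions to moments, and Section 5 with the corresponding classical solutions.

\section{Notations}

Let $\X$ be $\R^d$ or the torus $\mathbb T^d$. The symbols $\nabla$ and $\nabla^2$ denote derivatives in $x$, and ``quadratic'' means polynomial of degree at most two. Fix $\nu\ge1$. We use the following spaces.
\begin{itemize}
\item $\mathcal P$ is the Wasserstein space of order $\nu$ over $\X$, and $\mathcal P_+$ is the dense subset of laws with a continuous positive density.
\item $\mathcal R$ is the space of $\rho\in C_c^\infty(\X)$ with $\int\rho\,dx=0$.
\item $\mathcal C$ is $C^\infty(\X)$ modulo constants. The pairing $\langle f,\rho\rangle=\int f\rho\,dx$ with $\mathcal R$ separates the points of $\mathcal C$.
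\end{itemize}
The translation of a measure or a density by $h\in\R^d$ is written $\tau_h$. Throughout, $O$ is a nonempty open subset of $(0,T)\times\mathcal P$, and $O_+$ is the part of $O$ where $\mu\in\mathcal P_+$.

Let $\Phi(t,x,\mu)$ be defined for $(t,\mu)\in O$ and all $x\in\X$. We call $\Phi$ \emph{smooth} if it has a linear functional derivative $\frac{\delta\Phi}{\delta\mu}(t,x,\mu,y)$ of class $C^2$ in $y$, and if for $\mu\in\mathcal P_+$ and finitely many $\rho_l\in\mathcal R$ the map
\[
(t,x,z,h)\mapsto\Phi\Big(t,x,\tau_h\big(\mu+\textstyle\sum_lz_l\rho_l\big)\Big)
\]
is $C^\infty$ for small $(z,h)$, with first derivatives in $z$ and $h$ given by the usual chain rule. At $(t,\mu)\in O_+$ we define
\[
\Phi':\mathcal R\to\mathcal C,\qquad\Phi'\rho=\int\frac{\delta\Phi}{\delta\mu}(t,\cdot,\mu,y)\rho(y)\,dy.
\]
We call $\Phi$ \emph{monotone} if, at every point of $O_+$,
\begin{equation}\label{mon}
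\langle\Phi'\rho,\rho\rangle>0\quad\text{whenever }\Phi'\rho\ne0\text{ in }\mathcal C.
\end{equation}
If $\Phi$ is monotone and $\Phi'\rho=0$, then $s\mapsto\langle\Phi'(\tilde\rho+s\rho),\tilde\rho+s\rho\rangle$ is affine and nonnegative, hence constant. Therefore
\begin{equation}\label{orth}
\langle f,\rho\rangle=0\quad\text{for all }f\in\ran\Phi',\ \rho\in\ker\Phi'.
\end{equation}

Finally, $\nabla U$ is \emph{finite dimensional} on $O$ if there are $k$ and a map $\mathcal Z:O\to\R^k$, continuous in $\mu$, such that $\nabla U(t,\cdot,\mu)$ depends only on $t$ and $\mathcal Z(t,\mu)$.

\section{Rigidity of finite dimensional decoupling fields}

We consider the master equation
\begin{equation}\label{ME}
\begin{aligned}
&\partial_tU+\tfrac12\tr(a\nabla^2U)-H(x,\nabla U)+F(t,x,\mu)+\tfrac{\sigma_0^2}2\Delta_h\big[U(t,x+h,\tau_h\mu)\big]_{h=0}\\
&\qquad+\int\Big[\tfrac12\tr\big(a(y)\nabla_y^2\big)-H_p\big(y,\nabla U(t,y,\mu)\big)\cdot\nabla_y\Big]\frac{\delta U}{\delta\mu}(t,x,\mu,y)\,\mu(dy)=0,
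\end{aligned}
\end{equation}
where $\sigma_0\geq0$. The term with $\Delta_h$ collects all contributions of the common noise. System \eqref{FBSDE} corresponds to $H=\frac12|p|^2$ and $a=\sigma^2I$. Our assumptions are as follows.
\begin{itemize}
\item[\textbf{(A1)}] $a(x)\ge0$ and $H(x,p)$ are $C^\infty$, and $H_{pp}>0$. The functions $F$ and $U$ are smooth, and \eqref{ME} holds for $(t,\mu)\in O$ and $x\in\X$.
\item[\textbf{(A2)}] $F$ and $U$ are monotone.
\item[\textbf{(A3)}] $F$ has the form \eqref{Fform}, where $V$, $P$ and $\psi=(\psi_1,\dots,\psi_n)$ are $C^\infty$, $n\geq1$, and $|\psi|\le C(1+|x|^\nu)$. The functions $1,\psi_1,\dots,\psi_n$ are linearly independent, and the symmetric part of $\partial_mP(t,m)$ is positive definite.
\end{itemize}

\begin{remark}
Monotonicity of $U$ is what the Lasry--Lions computation gives for monotone running and terminal costs (see \cite{CDLL}). Indeed, if $(v_s,\rho_s)$ solves the linearized system with $\rho_t=\rho$, then $v_t=U'\rho$ and
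\[
\langle U'\rho,\rho\rangle\ge\mathbb E\int_t^T\!\!\int H_{pp}[\nabla v_s,\nabla v_s]\,d\mu_s\,ds.
\]
We assume it directly, so that no growth or terminal condition is needed. By \eqref{orth}, a monotone cost $F(x,\int\psi\,d\mu)$ satisfies $\ran F'\subset\spn\psi$. So the form \eqref{Fform} is dictated by monotonicity, up to a term independent of $x$.
\end{remark}

Here is the main result of this section.

\begin{Theorem}\label{main}
Let (A1)--(A3) hold with $H(x,p)=\frac12g(x)p\cdot p-b(x)\cdot p$, and suppose that $\nabla U$ is finite dimensional on $O$.
\begin{itemize}
\item[(i)] Then $\X=\R^d$ and $n\le d(d+3)/2$.
\item[(ii)] If $g=I$, every $\psi_i$ is quadratic.
\item[(iii)] If moreover $a=\sigma^2I$ with $\sigma\geq 0$ and $b=\nabla\Lambda$, there is an orthogonal decomposition $x=(x',x'')$ such that $\psi$ depends only on $x'$ and
\begin{equation}\label{split}
V+\tfrac12|\nabla\Lambda|^2+\tfrac12(\sigma^2+\sigma_0^2)\Delta\Lambda=V'(x')+V''(x''),\qquad V'\text{ quadratic}.
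\end{equation}
\end{itemize}
\end{Theorem}

The proof attaches a finite dimensional algebra of functions to $U$, and then classifies such algebras. In the next two lemmas we assume (A1), (A2), and that $\nabla U$ is finite dimensional with $k$ statistics. The Hamiltonian is general.

\begin{lemma}\label{rank}
At every point of $O_+$, the rank of $U'$ is at most $k$, and
\begin{equation}\label{ann}
\ran U'=\{f\in\mathcal C:\langle f,\rho\rangle=0\text{ for all }\rho\in\ker U'\}.
\end{equation}
The integral in \eqref{ME} and the functions $\partial_{h_j}U(t,\cdot,\tau_h\mu)|_{h=0}$ belong to $\ran U'$.
\end{lemma}

\begin{proof}
Suppose that $U'\rho_0,\dots,U'\rho_k$ are independent. Pairing with $k+1$ suitable elements of $\mathcal R$ and using the inverse function theorem, we see that $z\mapsto U(t,\cdot,\mu+\sum z_l\rho_l)\in\mathcal C$ is injective near $0$. Then $\mathcal Z$ gives a continuous injection of a ball of $\R^{k+1}$ into $\R^k$, which contradicts invariance of domain.

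The right side of \eqref{ann} contains $\ran U'$ by \eqref{orth}. Its dimension is at most the codimension of $\ker U'$, so equality holds.

For fixed $y$, each $y$-derivative of $\frac{\delta U}{\delta\mu}(t,\cdot,\mu,y)$ of order one or two is a pointwise limit of functions $U'\rho$, with $\rho$ a derivative of a mollifier. A finite dimensional space of functions is closed under pointwise limits and integrals. This proves the last claim.
\end{proof}

Let $r$ be the maximal rank of $U'$ on $O_+$, attained at $(t_0,\mu_0)$. Choose $\rho_1,\dots,\rho_r\in\mathcal R$ with independent images at this point, and set
\[
\mu(z)=\mu_0+\sum_{l=1}^rz_l\rho_l,\qquad u(t,x,z)=U(t,x,\mu(z)).
\]
On a small box $\mathcal N$ around $(t_0,0)$, the functions $\partial_{z_l}u(t,\cdot,z)$ form a basis of
\[
\cT(t,z):=\ran U'(t,\mu(z)).
\]
We may also fix a linear map $\lambda:\mathcal C\to\R^r$, given by pairing with elements of $\mathcal R$, such that the matrix $\lambda\partial_zu$ is invertible on $\mathcal N$.

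We write $\equiv$ for equality up to a function that does not depend on $x$. Let $\cS$ be the space of $C^\infty$ functions $w(t,x,z)$ with $w(t,\cdot,z)\in\cT(t,z)$ on $\mathcal N$. Applying $\lambda$ shows that these are the functions $w\equiv\xi(t,z)\cdot\partial_zu$ with $\xi$ of class $C^\infty$. Let
\[
\A=\{f\in C^\infty(\X):f\in\cT(t,z)\text{ for all }(t,z)\in\mathcal N\}.
\]
This space is finite dimensional and contains the constants. For $f\in\A$, write $f\equiv\xi_f\cdot\partial_zu$ and set $\partial_f=\xi_f\cdot\partial_z$.

\begin{lemma}\label{tangent}
There are $C^\infty$ maps $\beta,\gamma_1,\dots,\gamma_d:\mathcal N\to\R^r$ such that the following holds with $D_j=\sigma_0(\partial_{x_j}+\gamma_j\cdot\partial_z)$.
\begin{itemize}
\item[(i)] $\ran F'(t,\mu(z))\subset\cT(t,z)$ on $\mathcal N$.
\item[(ii)] We have
\begin{equation}\label{red}
\partial_tu+\beta\cdot\partial_zu+\tfrac12\tr(a\nabla^2u)-H(x,\nabla u)+\tfrac12\sum_jD_j^2u+F(t,x,\mu(z))\equiv0.
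\end{equation}
\item[(iii)] The space $\cS$ is preserved by each $D_j$, by each $\partial_f$ with $f\in\A$, and by
\[
\G=\partial_t+\beta\cdot\partial_z+\tfrac12\tr(a\nabla^2)-H_p(x,\nabla u)\cdot\nabla+\tfrac12\sum_jD_j^2.
\]
\item[(iv)] $H_{pp}(x,\nabla u)[\nabla f,\nabla\tilde f]\in\cS$ for all $f,\tilde f\in\A$.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Step 1: factorization.} Fix $\rho\in\mathcal R$. We claim that near any point of $\mathcal N$, and for small $(s,h)$, there is a $C^\infty$ map $\zeta(t,z,s,h)$ with $\zeta(t,z,0,0)=z$ and
\begin{equation}\label{fact}
U\big(t,x,\tau_h(\mu(z)+s\rho)\big)\equiv u(t,x,\zeta).
\end{equation}
Define $\zeta$ by requiring that the two sides have the same image under $\lambda$. For fixed $t$, use $(\zeta,s,h)$ as local coordinates. In these coordinates, the $s$- and $h$-derivatives of the left side are killed by $\lambda$. By Lemma \ref{rank} they lie in the range of $U'$ at the perturbed measure. That range has dimension at most $r$ and is mapped by $\lambda$ onto $\R^r$, so $\lambda$ is injective on it. Hence these derivatives vanish in $\mathcal C$, which proves \eqref{fact}. Differentiating \eqref{fact} in $z$ also shows that the range equals $\cT(t,\zeta)$.

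Set $\gamma_j=\partial_{h_j}\zeta(t,z,0,0)$, which does not depend on $\rho$. At $h=0$, the first $h_j$-derivative of $\sigma_0U(t,x+h,\tau_h\mu(z))$ is $\equiv D_ju$. The second $h_j$-derivative of $\sigma_0^2U(t,x+h,\tau_h\mu(z))$ differs from $D_j^2u$ by an element of $\cS$. So (ii) follows from \eqref{ME} and Lemma \ref{rank}.

\textbf{Step 2: use of monotonicity.} Fix $(t,z)\in\mathcal N$ and $\rho\in\ker U'(t,\mu(z))$. Put $\mu^s=\mu(z)+s\rho$ and $\zeta_s=\zeta(t,z,s,0)$. Since $U'\rho=0$, we have $\zeta_s=z+O(s^2)$. By Step 1 and Lemma \ref{rank}, equation \eqref{ME} at $\mu^s$ reads
\[
N(t,x,\zeta_s)+F(t,x,\mu^s)+\tfrac{\sigma_0^2}2\Delta_h\big[U(t,x+h,\tau_h\mu^s)\big]_{h=0}\equiv\xi_s\cdot\partial_zu(t,x,\zeta_s),
\]
where $N=\partial_tu+\frac12\tr(a\nabla^2u)-H(x,\nabla u)$ and $\xi_s$ is $C^\infty$ in $s$. We pair this identity with $\rho$ and differentiate at $s=0$. By \eqref{orth}, $\langle\partial_zu(t,\cdot,z),\rho\rangle=0$. Hence
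\begin{equation}\label{key}
\langle F'\rho,\rho\rangle+\tfrac{\sigma_0^2}2\Delta_hB_h(\rho,\rho)\big|_{h=0}=0,\qquad B_h(\tilde\rho,\rho):=\big\langle U'(t,\tau_h\mu(z))\tau_h\tilde\rho,\tau_h\rho\big\rangle.
\end{equation}
The function $h\mapsto B_h(\rho,\rho)$ is nonnegative and vanishes at $0$. So both terms in \eqref{key} are nonnegative, and both vanish. By \eqref{mon}, $F'\rho=0$. Thus $\ker U'\subset\ker F'$, and (i) follows from \eqref{orth} and \eqref{ann}.

\textbf{Step 3: the common noise.} We claim that
\begin{equation}\label{par}
\partial_{z_l}D_ju\in\cS\quad\text{for all }l,j.
\end{equation}
This is trivial if $\sigma_0=0$. Otherwise Step 2 gives $B_h(\rho,\rho)=o(|h|^2)$. For small $h$, let $\rho^h=\sum_lc_l(h)\rho_l$ be the unique combination such that $\tau_h(\rho-\rho^h)$ lies in the kernel of $U'(t,\tau_h\mu(z))$. By \eqref{orth},
\[
B_h(\rho,\rho)=B_h(\rho^h,\rho^h),\qquad B_h(\rho_l,\rho)=B_h(\rho_l,\rho^h).
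\]
By \eqref{mon} and continuity, $B_h$ is uniformly positive definite on $\spn(\rho_1,\dots,\rho_r)$ for small $h$. So $c(h)=o(|h|)$, and therefore $B_h(\rho_l,\rho)=o(|h|)$. On the other hand,
\[
B_h(\rho_l,\rho)=\big\langle\partial_{z_l}[U(t,\cdot+h,\tau_h\mu(z))],\rho\big\rangle.
\]
Differentiating in $h_j$ gives $\langle\partial_{z_l}D_ju,\rho\rangle=0$. As $\rho\in\ker U'$ is arbitrary, \eqref{ann} yields \eqref{par}.

\textbf{Step 4: conclusion.} The commutator of $\partial_{z_l}$ and $D_j$ is a vector field $Y$ in the variable $z$. So \eqref{par} gives $D_j\partial_{z_l}u\in\cS$, and $D_j\cS\subset\cS$ by the Leibniz rule. It follows that
\[
\partial_{z_l}D_j^2u-D_j^2\partial_{z_l}u=D_jYu+YD_ju\in\cS.
\]
Differentiating \eqref{red} in $z_l$ and using (i), we get $\G\partial_{z_l}u\in\cS$. Since $D_j\cS\subset\cS$, the Leibniz rule gives $\G\cS\subset\cS$.

For $f\in\A$, differentiating $\partial_fu\equiv f$ in $z_l$ gives $\partial_f\partial_{z_l}u\equiv-\partial_{z_l}\xi_f\cdot\partial_zu$. This completes (iii). Part (iv) follows from $\partial_f\G\tilde f=-H_{pp}(x,\nabla u)[\nabla f,\nabla\tilde f]$.
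\end{proof}

Let $g(x)$ be a $C^\infty$ field of positive definite matrices, and put $\Gamma(f,\tilde f)=g\nabla f\cdot\nabla\tilde f$. A \emph{$\Gamma$-algebra} is a finite dimensional subspace of $C^\infty(\X)$ that contains the constants and is closed under $\Gamma$.

We use the following fact from \cite{KY}: a homogeneous quadratic map $Q$ of a nonzero finite dimensional real space into itself has an eigenvector, that is, $Q(f)=\kappa f$ for some $f\ne0$ and $\kappa\in\R$. This is clear in dimension one, or if $Q$ vanishes somewhere on the unit sphere. Otherwise $Q/|Q|$ is an even map of the sphere and has even degree. It is then not homotopic to the antipodal map, so it has a fixed point.

\begin{lemma}\label{jet}
Let $A$ be a $\Gamma$-algebra.
\begin{itemize}
\item[(i)] An element of $A$ is determined by its Taylor polynomial of order two at any point. In particular $\dim A\le1+d(d+3)/2$.
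\item[(ii)] If $\X=\mathbb T^d$, then $A$ consists of the constants.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The elements of $A$ whose Taylor polynomial of order two at $x_0$ vanishes form a space closed under $\Gamma$. If this space is nonzero, it contains $f\ne0$ with $\Gamma(f,f)=\kappa f$. Here $\kappa\ne0$, since $f$ is not constant, and we rescale so that $\kappa=2$.

Let $M$ be the Hessian operator of $f$ for the Riemannian metric $g^{-1}$. Differentiating the equation gives $M(g\nabla f)=g\nabla f$. At a critical point of $f$, differentiating again gives $M^2=M$. So at each point the operator norm of $M$ is either $0$ or at least $1$. It is continuous and vanishes at $x_0$, hence everywhere. Then $\nabla f=0$ everywhere and $f=0$, a contradiction.

(ii) If $A/\R\ne0$, there is a nonconstant $f$ with $\Gamma(f,f)=\kappa f+c$. Evaluating at a maximum and at a minimum of $f$ gives $\kappa=c=0$, which is absurd.
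\end{proof}

A space $J$ of symmetric $d\times d$ matrices is a \emph{Jordan algebra} if $S\tilde S+\tilde SS\in J$ for all $S,\tilde S\in J$. For such a $J$, a subspace $L\subset\R^d$ with $JL\subset L$, and $x_0\in\R^d$, set
\[
A(J,L,x_0)=\big\{c+v\cdot x+\tfrac12(x-x_0)\cdot S(x-x_0):\ c\in\R,\ v\in L,\ S\in J\big\}.
\]

\begin{lemma}\label{liouville}
For $\X=\R^d$ and $g=I$, the $\Gamma$-algebras are exactly the spaces $A(J,L,x_0)$. Moreover, $J$ contains the orthogonal projection $\Pi$ onto the sum of the ranges of its elements.
\end{lemma}

\begin{proof}
\textbf{Step 1: two eikonal equations.} A function $f\in C^\infty(\R^d)$ with constant $|\nabla f|$ is affine. Indeed, its gradient lines are entire straight lines. Along them the Hessian satisfies $M'=-M^2$, and the only symmetric solution on all of $\R$ is $M=0$.

Next let $|\nabla f|^2=2f$. We show that $f$ is half the squared distance to an affine subspace. Since $\nabla^2f\,\nabla f=\nabla f$, the gradient line through $x$ is $x+(e^s-1)\nabla f(x)$, and the gradient along it is $e^s\nabla f(x)$. So $x-\nabla f(x)$ lies in $K=\{f=0\}$. As $\sqrt{2f}$ is $1$-Lipschitz, $f=\frac12\mathrm{dist}(\cdot,K)^2$. Differentiability of $f$ implies that every point has a unique nearest point in $K$. By Motzkin's theorem \cite{Mo}, a closed set with this property is convex.

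If $K$ were not affine, it would have a relative boundary point $y$ with a unit outer normal $v$ parallel to its affine hull. Then $f(y+sv)=s^2/2$ for $s>0$, whereas $\partial_v^2f=0$ on the relative interior of $K$. This contradicts the continuity of $\nabla^2f$.

We now prove by induction on $d$ that every element of a $\Gamma$-algebra $A$ is quadratic. The case $d=0$ is trivial. If $A\ne\R$, then $A$ contains a nonconstant solution of $|\nabla f|^2=\kappa f+c$. So, in suitable orthonormal coordinates, $A$ contains either $x_1$, or $\frac12|y|^2$ where $x=(y,\bar y)$ and $y$ has at least one component.

\textbf{Step 2: the case $x_1\in A$.} Write $x=(x_1,\bar x)$. The operator $\partial_1=\Gamma(x_1,\cdot)$ preserves $A$. Let $f=e^{\kappa x_1}c(\bar x)$ be an eigenfunction in the complexification of $A$, with $\kappa\ne0$. Then
\[
\Gamma(f,\bar f)=e^{2x_1\operatorname{Re}\kappa}\big(|\kappa c|^2+|\nabla c|^2\big)
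\]
is an eigenfunction with eigenvalue $2\operatorname{Re}\kappa$. There are finitely many eigenvalues, so $\kappa=i\omega$ with $\omega$ real. Take $|\omega|$ maximal. Then $\Gamma(f,f)=0$, that is, $\nabla c\cdot\nabla c=\omega^2c^2$. Dividing by $c^2$ and taking real parts gives
\[
\big|\nabla\log|c|\big|\ge|\omega|\quad\text{where }c\ne0.
\]
But $\Gamma(f,\bar f)$ lies in the subalgebra of functions independent of $x_1$, so it is quadratic by induction, and $|c|$ grows at most linearly. Thus $\log|c|-\frac{|\omega|}2(1+|\bar x|^2)^{1/2}$ attains a maximum, where the displayed inequality fails. Hence $\partial_1$ is nilpotent on $A$.

Every $f\in A$ is therefore of the form $\sum_{j\le m}c_j(\bar x)x_1^j$, where $m\ge1$ is the largest degree occurring in $A$. The coefficient of $x_1^{2m}$ in $\Gamma(f,f)$ is $|\nabla c_m|^2$, so $c_m$ is constant. The coefficient of $x_1^{2m-2}$ is then $m^2c_m^2+|\nabla c_{m-1}|^2$, which forces $m\le2$. So the coefficient of $x_1^2$ is constant for every element of $A$. For $\Gamma(f,f)$ this says that $4c_2^2+|\nabla c_1|^2$ is constant, and $c_1$ is affine by Step 1. Hence $\partial_1f$ is affine.

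Let $L=\{v:v\cdot x\in A\}$. We have shown that for $v\in L$ and $f\in A$, the function $\partial_vf\in A$ is affine, so its gradient lies in $L$. Thus $f$ is a quadratic function on $L$ plus a function $f_0$ on $L^\perp$. These $f_0$, together with the constants, form a $\Gamma$-algebra on $L^\perp$. They are quadratic by induction.

\textbf{Step 3: the case $\frac12|y|^2\in A$.} The vector field $y\cdot\nabla_y$ preserves $A$, and so does its flow. Thus $f(sy,\bar y)\in A$ for $f\in A$ and $s>0$. The Taylor coefficients $f_j$ of this function at $s=0$ then belong to $A$, and $f_j$ is a homogeneous polynomial of degree $j$ in $y$. By Lemma \ref{jet}(i), $f=f_0+f_1+f_2$.

The part of degree four of $\Gamma(f_2,f_2)$ is $|\nabla_{\bar y}f_2|^2$. So $f_2$ is independent of $\bar y$, for every $f\in A$. In particular $|\nabla_{\bar y}f_1|^2$, the part of degree two of $\Gamma(f_1,f_1)$, is independent of $\bar y$. By Step 1, $f_1$ is affine in $\bar y$. Finally, $f_0$ lies in the subalgebra of functions of $\bar y$ and is quadratic by induction.

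\textbf{Step 4: structure.} The Hessians of the elements of $A$ form a Jordan algebra $J$. If $(S_i)$ is a basis of $J$, then $\Pi$ is a polynomial without constant term in $\sum S_i^2$, so $\Pi\in J$. Take $f=\frac12|\Pi x|^2+v\cdot x\in A$. Then $\frac12\Gamma(f,f)$ equals $\frac12|\Pi(x+v)|^2$ up to a constant. Move the origin to $x_0=-v$. Now $E=\Pi x\cdot\nabla$ preserves $A$, and $(E^2-E)f=x\cdot\nabla^2f\,x$ for all $f\in A$. So the linear part and the homogeneous quadratic part of each element belong to $A$. This gives $A=A(J,L,x_0)$, and closure under $\Gamma$ gives $JL\subset L$. Conversely, each $A(J,L,x_0)$ is clearly closed under $\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By (A3), $\ran F'=\spn\psi$, so Lemma \ref{tangent}(i) gives $\psi_i\in\A$. Since $H_{pp}=g(x)$, Lemma \ref{tangent}(iv) shows that $\A$ is a $\Gamma$-algebra. Parts (i) and (ii) follow from Lemmas \ref{jet} and \ref{liouville}.

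For (iii), note that $U-\Lambda$ solves \eqref{ME} with $b=0$ and with $V$ replaced by the left side of \eqref{split}. So we may assume that $\Lambda=0$ and, after a translation, that $\A=A(J,L,0)$. As $\psi_i\equiv\partial_{\psi_i}u$, we can absorb $P\cdot\psi$ into $\beta$. Then \eqref{red} becomes
\begin{equation}\label{red2}
\partial_tu+\beta\cdot\partial_zu+\tfrac{\sigma^2}2\Delta u-\tfrac12|\nabla u|^2+\tfrac12\sum_jD_j^2u+V\equiv0.
\end{equation}
The operator $\G$ changes by $\sum_iP_i\partial_{\psi_i}$, so it still preserves $\cS$.

Let $v\in L$. Then $v\cdot\nabla u=-\G(v\cdot x)\in\cS$. Applying $v\cdot\nabla$ to \eqref{red2} gives $\G(v\cdot\nabla u)=-v\cdot\nabla V$. Hence
\begin{equation}\label{lin}
v\cdot\nabla V\in\A\quad\text{for all }v\in L.
\end{equation}

Let $E=\Pi x\cdot\nabla$. Then $Eu\equiv-\G(\frac12|\Pi x|^2)\in\cS$. Applying $E$ to \eqref{red2} gives
\[
\G Eu=w+\sigma_0\sum_jD_j(\Pi\nabla u)_j,\qquad w:=\sigma^2\tr(\Pi\nabla^2u)-|\Pi\nabla u|^2-EV.
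\]
If $\sigma_0>0$, then $D_j(\frac12|\Pi x|^2)\in\cS$ shows that $\ran\Pi\subset L$, so $(\Pi\nabla u)_j\in\cS$. In all cases $w\in\cS$.

Write $Eu\equiv\xi\cdot\partial_zu$. Differentiating this identity in $z$ shows that $\xi\cdot\partial_z-E$ preserves $\cS$. Using $\Pi\nabla E=(E+1)\Pi\nabla$ and $\tr(\Pi\nabla^2)E=(E+2)\tr(\Pi\nabla^2)$, we compute
\[
(\xi\cdot\partial_z-E)w=2w+(E+2)EV.
\]
Hence $(E+2)EV\in\A$.

On $\A$ the operator $E$ is diagonalizable with eigenvalues in $\{0,1,2\}$, so $E+2$ maps $\A$ onto itself. It is injective on $C^\infty(\R^d)$, because a continuous function that is homogeneous of degree $-2$ in $\Pi x$ vanishes. So $EV\in\A$. Since $EV$ vanishes on $\ker\Pi$, it has no component in the eigenspace of $0$. Thus $EV=Ef$ for some $f\in\A$, and $V_1=V-f$ depends only on $(I-\Pi)x$.

Let $L_0=L\cap\ker\Pi$, so that $L\subset\ran\Pi\oplus L_0$. For $v\in L_0$, \eqref{lin} shows that $v\cdot\nabla V_1$ is an element of $\A$ depending only on $(I-\Pi)x$. It is therefore affine, with gradient in $L_0$. So $V_1$ is a quadratic function on $L_0$ plus a function on $(\ran\Pi\oplus L_0)^\perp$. Taking for $x'$ the component in $\ran\Pi\oplus L_0$ proves (iii).
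\end{proof}

Without common noise, no further restriction on $V''$ or on the terminal cost can be expected. Let $H=\frac12|p|^2$, $a=\sigma^2I$ with $\sigma>0$, and $\sigma_0=0$. Let the terminal cost be $G(x,\int\psi\,d\mu)$. If $m_s$ denotes the $\psi$-moments of the equilibrium started from $(t,\mu)$, the value is given by the Cole--Hopf formula
\begin{equation}\label{CH}
e^{-U(t,x,\mu)/\sigma^2}=\mathbb E\exp\Big(-\frac1{\sigma^2}\Big[\int_t^T\big(V+P(s,m_s)\cdot\psi\big)(B_s)\,ds+G(B_T,m_T)\Big]\Big),
\end{equation}
where $B_s=x+\sigma(W_s-W_t)$.

\begin{proposition}\label{converse}
Suppose that \eqref{CH} holds, and that $m\in C([t,T];\R^n)$ depends continuously on $\mu$. Suppose that $\psi$ is quadratic and depends only on $x'$, that $V=V'(x')+V''(x'')$ with $V'$ quadratic, and that $F$ is convex in $x'$. Then $\nabla U$ is finite dimensional, whatever $V''$ and $G$ are.
\end{proposition}

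\begin{proof}
Condition on $B''$ and on $B'_T=y'$. Then $B'$ is an affine function of $(x',y')$ plus an independent centered Brownian bridge. By Gaussian integration, the conditional expectation of
\[
\exp\Big(-\sigma^{-2}\int_t^T\big(V'+P(s,m_s)\cdot\psi\big)(B'_s)\,ds\Big)
\]
is the exponential of a quadratic polynomial in $(x',y')$. By convexity and dominated convergence, its coefficients are finite and continuous in $m$. These coefficients and $m_T$ determine $U(t,\cdot,\mu)$.
\end{proof}

\subsection{Extension to non-quadratic Hamiltonians}

For a general $H$, the product in Lemma \ref{tangent}(iv) depends on $z$, and $\A$ need not be an algebra. We use Poisson brackets instead, under the following assumptions.
\begin{itemize}
\item[\textbf{(B1)}] $H$, $a$ and $\psi_1$ are real analytic, and $|H_p|+|H_{xp}|\le C(1+|p|)$.
\item[\textbf{(B2)}] $a$, $\psi_1$, $H_p$ and all their derivatives are bounded on $\X\times\{|p|\le R\}$ for every $R$. For each $(t,\mu)\in O$, the function $\nabla U(t,\cdot,\mu)$ is bounded.
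\end{itemize}
On the torus, (B2) is automatic.

\begin{Theorem}\label{bounded}
Under (A1)--(A3), (B1) and (B2), the field $\nabla U$ is not finite dimensional on any nonempty open subset of $O$.
\end{Theorem}

\begin{proof}
Suppose that it is, and use the notation of Lemma \ref{tangent}. For functions of $(x,p)$ let $\{\mathsf f,\mathsf g\}=\mathsf f_p\cdot\mathsf g_x-\mathsf f_x\cdot\mathsf g_p$.

\textbf{Step 1.} Call $\mathsf f$ tangent if $\mathsf f(x,\nabla u)\in\cS$. If $\mathsf f(x,\nabla u)\equiv\xi\cdot\partial_zu$ and $\mathsf g(x,\nabla u)\equiv\eta\cdot\partial_zu$, then
\[
\{\mathsf f,\mathsf g\}(x,\nabla u)=\eta\cdot\partial_z[\mathsf f(x,\nabla u)]-\xi\cdot\partial_z[\mathsf g(x,\nabla u)]\equiv[\eta,\xi]\cdot\partial_zu.
\]
So the tangent functions form a Lie algebra. It contains $\psi_1$ and
\[
\mathsf h=H_p\cdot\nabla\psi_1-\tfrac12\tr\big((a+\sigma_0^2I)\nabla^2\psi_1\big),
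\]
because $\mathsf h(x,\nabla u)=-\G\psi_1$. Let $\mathfrak h$ be the Lie algebra generated by $\psi_1$ and $\mathsf h$. Put $u_0=u(t_0,\cdot,0)$ and $\ev\mathsf f=\mathsf f(\cdot,\nabla u_0)\in\mathcal C$. Then $\cT_0=\ev\mathfrak h$ is finite dimensional. By (B2) it consists of bounded functions, so the oscillation $\sup-\inf$ is a norm on it. The linear isometries of this norm form a compact group, and we fix an inner product $(\cdot,\cdot)$ on $\cT_0$ that they all preserve.

\textbf{Step 2.} Let $\mathfrak h_0=\ker\ev$. For $\mathsf f\in\mathfrak h_0$ we have $\mathsf f_x+\nabla^2u_0\,\mathsf f_p=0$ on the graph of $\nabla u_0$. Therefore
\[
\ev\{\mathsf f,\mathsf g\}=Y_{\mathsf f}\ev\mathsf g,\qquad Y_{\mathsf f}:=\mathsf f_p(x,\nabla u_0)\cdot\nabla.
\]
The vector field $Y_{\mathsf f}$ is bounded and preserves $\cT_0$. Its flow preserves oscillations, so $Y_{\mathsf f}$ is skew-symmetric on $\cT_0$.

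Let $\mathfrak h_1$ be the set of $\mathsf f\in\mathfrak h_0$ with $Y_{\mathsf f}=0$ on $\cT_0$. It has finite codimension in $\mathfrak h$. We show that it is an ideal, by the classical argument that the orthogonal algebra has no first prolongation \cite{Ko}. Let $\mathsf f\in\mathfrak h_1$. Then $\{\mathsf f,\mathsf g\}\in\mathfrak h_0$ for every $\mathsf g\in\mathfrak h$. The trilinear form
\[
\big(\ev\{\{\mathsf f,\mathsf g_1\},\mathsf g_2\},\ev\mathsf g_3\big)=\big(Y_{\{\mathsf f,\mathsf g_1\}}\ev\mathsf g_2,\ev\mathsf g_3\big)
\]
is skew in $(\mathsf g_2,\mathsf g_3)$. By the Jacobi identity it is symmetric in $(\mathsf g_1,\mathsf g_2)$. Hence it vanishes, and $\{\mathsf f,\mathsf g_1\}\in\mathfrak h_1$.

\textbf{Step 3.} Let $\mathsf D=\{\mathsf h,\cdot\}$. There is a nonzero polynomial $\chi$ with $\chi(\mathsf D)\psi_1\in\mathfrak h_1$. By Step 2, every $\mathsf D^j\chi(\mathsf D)\psi_1$ is constant on the graph of $\nabla u_0$.

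By (B1) and (B2), the Hamiltonian flow of $\mathsf h$ is complete and analytic. Let $y_x(s)$ be the value of $\psi_1$ at time $s$ along the orbit of $(x,\nabla u_0(x))$. For any two points $x$ and $\bar x$, all derivatives of $\chi(d/ds)(y_x-y_{\bar x})$ vanish at $s=0$. By analyticity, $y_x-y_{\bar x}$ is an exponential polynomial on $\R$.

Each $y_x$ is bounded, and it is nondecreasing because $\mathsf D\psi_1=H_{pp}[\nabla\psi_1,\nabla\psi_1]\ge0$. An exponential polynomial that is bounded on $\R$ and has a limit at $+\infty$ is constant. So
\[
y_x'(0)=H_{pp}(x,\nabla u_0)[\nabla\psi_1,\nabla\psi_1]
\]
does not depend on $x$. Since $\psi_1$ is bounded, $\inf|\nabla\psi_1|=0$, and this constant is zero. Hence $\psi_1$ is constant, contrary to (A3).
\end{proof}

\subsection{Comparison to the existing results and examples}\label{sec:ex}

In dimension one every drift is a gradient. So for $g=1$ and constant volatility, Theorem \ref{main} shows that the linear-quadratic structure of the running data used in \cite{HL,HL2} is forced, up to the substitution $U\mapsto U-\Lambda$ and the possible presence of a second moment. Condition \eqref{split} is the counterpart for games of the condition of Bene\v s \cite{Be} in filtering.

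The next examples show the role of our assumptions. In all three, $H=\frac12|p|^2$, $a=I$, and $U$ is independent of $t$, so that $G=U$.

\medskip\noindent\textbf{Example 1} (monotonicity is needed). Let $\X=\R$ and $\sigma_0=0$. Let $w$ be $C^\infty$ with bounded derivatives and $\inf w'>0$. With $m=\int w\,d\mu$, define
\[
U(x,\mu)=\int_0^x\frac{w(y)-m+\frac12w''(y)}{w'(y)}\,dy,\qquad F=\tfrac12U_x^2-\tfrac12U_{xx}.
\]
Then $\int(\frac12w''-U_xw')\,d\mu=0$, so \eqref{ME} holds. Both $F$ and $U$ depend on the single moment $m$, although $w$ need not be quadratic.

\medskip\noindent\textbf{Example 2} (coupling through moments is needed). For $\kappa>0$, the equation $\frac12v''-vv'+\kappa v=0$ has the first integral $v'+\kappa\log(\kappa-v')-v^2$, which has a nondegenerate maximum at $v=v'=0$. So small solutions are periodic, and integrating the equation shows that they have mean zero. After rescaling we obtain $\kappa>0$ and a nonconstant $w$ on $\mathbb T^1$ with
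\[
\tfrac12w''-\tfrac12w'^2+\kappa w=0.
\]
For $\mu$ near the Dirac mass at a maximum point of $w$, let $\zeta(\mu)$ be the local maximizer near $0$ of $\zeta\mapsto\int w(y-\zeta)\,\mu(dy)$. Put $U=w(x-\zeta(\mu))$ and $F=\kappa U$. Then
\[
\frac{\delta U}{\delta\mu}=\frac{w'(x-\zeta)\,w'(y-\zeta)}{|\int w''(\cdot-\zeta)\,d\mu|},
\]
so (A2) holds. The integral in \eqref{ME} is a multiple of $\int w'(\cdot-\zeta)\,d\mu=0$, and $U(x+h,\tau_h\mu)$ is independent of $h$. Thus \eqref{ME} holds for every $\sigma_0$, with a field that is one dimensional on an open set of laws on the torus.

\medskip\noindent\textbf{Example 3} (redundant moments). Identify $\R^2$ with $\mathbb C$, and take $\nu=3$ and $\sigma_0=0$. Where $m=\int x^3d\mu\ne0$, let
\[
U=\operatorname{Re}(\bar mx^3)/|m|,\qquad\tilde U=\operatorname{Im}(\bar mx^3)/|m|,\qquad F=\tfrac92|x|^4.
\]
Then $\frac{\delta U}{\delta\mu}=\tilde U(x)\tilde U(y)/|m|$. As $U$ and $\tilde U$ are conjugate harmonic functions, (A1) and (A2) hold. The field depends on two cubic moments, but $U'$ has rank one. This is why the next section imposes a rank condition.

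\section{A representation result}

We now turn to reductions by moments, as in \cite{HL,LLS}. Here the Hamiltonian is arbitrary, and neither (A3) nor analyticity is needed.

Let $\varphi=(\varphi_1,\dots,\varphi_k)$, $k\geq1$, be $C^\infty$ with $|\varphi|\le C(1+|x|^\nu)$. We say that $\nabla U$ \emph{reduces to the moments $\varphi$} if, on $O$, it depends on $\mu$ only through $m=\int\varphi\,d\mu$, and if $U'$ has rank $k$ at some $(t_0,\mu_0)\in O_+$. The rank condition says that no moment is redundant. By Lemma \ref{tangent}(i), it is automatic when (A3) holds with $\psi=\varphi$.

\begin{Theorem}\label{rep}
Let (A1) and (A2) hold, and suppose that $\nabla U$ reduces to the moments $\varphi$. Then
\[
\X=\R^d\qquad\text{and}\qquad k\le\frac{d(d+3)}2.
\]
Moreover, the following holds for $(t,\mu)$ near $(t_0,\mu_0)$ and all $x$.
\begin{itemize}
\item[(i)] There are $C^\infty$ functions $\bar u$ and $\Phi$ such that $\nabla U(t,x,\mu)=\nabla\big(\bar u(t,x)+\Phi(t,m)\cdot\varphi(x)\big)$.
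\item[(ii)] $\spn(1,\varphi)$ is a $\Gamma$-algebra for $g=H_{pp}(\cdot,\nabla U(t,\cdot,\mu))$.
\item[(iii)] If $k=d(d+3)/2$, there is a local diffeomorphism $\ell:\R^d\to\R^d$ such that $\spn(1,\varphi)$ is the space of quadratic polynomials in $\ell$. Furthermore, $H_{pp}(x,\nabla U)[\nabla\ell_i,\nabla\ell_j]$ is independent of $(x,\mu)$, and $H_{ppp}(x,\nabla U)=0$.
\end{itemize}
\end{Theorem}

In particular, a scalar state admits at most two moments, whatever the Hamiltonian and the volatility.

\begin{proof}
\textbf{Step 1.} Apply the construction of Section 3 at $(t_0,\mu_0)$, where the rank $r=k$ is maximal. On $\mathcal N$, the kernel of $U'$ has codimension $k$ and contains $\{\rho:\langle\varphi,\rho\rangle=0\}$. So the two spaces coincide. By \eqref{ann}, $\cT(t,z)=\spn\varphi$, and $\A=\spn(1,\varphi)$ has dimension $k+1$.

It follows that $u(t,\cdot,z)-u(t,\cdot,0)\in\A$. The map $z\mapsto\int\varphi\,d\mu(z)$ is an invertible affine map, so each $\mu$ near $\mu_0$ has the same moments as some $\mu(z)$. This gives (i). Part (ii) is Lemma \ref{tangent}(iv), and Lemma \ref{jet} gives the first assertion.

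\textbf{Step 2.} Let $k=d(d+3)/2$. Fix $(t,z)$, the corresponding $\Gamma$, and a point $x_0$. By Lemma \ref{jet}(i), every Taylor polynomial of order two at $x_0$ belongs to exactly one element of $\A$. Let $e\in\A$ have Taylor polynomial $\frac12(x-x_0)\cdot g(x_0)^{-1}(x-x_0)$.

The vector field $Y=\Gamma(e,\cdot)$ vanishes at $x_0$, and its linear part there is the identity. So it acts on Taylor polynomials in block triangular form, with diagonal blocks $0$, $I$ and $2I$, and it is diagonalizable on $\A$. Choose $\ell_1,\dots,\ell_d\in\A$ with $Y\ell_i=\ell_i$ and $\Gamma(\ell_i,\ell_j)(x_0)=\delta_{ij}$. These are coordinates near $x_0$, and $Y=\ell\cdot\nabla_\ell$. Hence, near $x_0$, the eigenfunctions with eigenvalue $2$ are the quadratic forms in $\ell$.

For $f=\frac12\ell\cdot S\ell$, the element $\Gamma(f,f)$ of $\A$ has the same Taylor polynomial of order two as $|S\ell|^2$. So near $x_0$,
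\[
\sum_{i,j}\Gamma(\ell_i,\ell_j)(S\ell)_i(S\ell)_j=|S\ell|^2\quad\text{for every symmetric }S.
\]
Therefore $\Gamma(\ell_i,\ell_j)=\delta_{ij}$ near $x_0$, and then everywhere by Lemma \ref{jet}(i). In particular $\ell$ is a local diffeomorphism.

If $f\in\A$ equals a quadratic polynomial $\pi(\ell)$ near $x_0$, then $\Gamma(f,\ell_i)-(\partial_i\pi)(\ell)\in\A$ vanishes near $x_0$, hence everywhere. So $f=\pi(\ell)$ on $\R^d$.

\textbf{Step 3.} The space $\spn(1,\ell)$ equals $\{f\in\A:f^2\in\A\}$, so it does not depend on $(t,z)$. We fix one choice of $\ell$. By Step 2,
\[
C_{ij}(t,z):=H_{pp}(x,\nabla u)[\nabla\ell_i,\nabla\ell_j]
\]
is independent of $x$. For $f\in\A$ and every $x$,
\[
\partial_fC_{ij}=H_{ppp}(x,\nabla u)[\nabla f,\nabla\ell_i,\nabla\ell_j].
\]
This vanishes if $f$ has a critical point. The functions $(\ell_i-\ell_i(y))(\ell_j-\ell_j(y))$, $y\in\R^d$, have critical points and span $\A$ modulo constants. So both sides vanish for all $f\in\A$, which proves (iii).
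\end{proof}

\section{Classical solutions of the reduced master equations}

In this section $\X=\R^d$, $\nu=2$, $H=\frac12|p|^2$, $a=\sigma^2I$ with $\sigma\ge0$, and $\sigma_0=0$. Given $\varphi$, we consider the following data.
\begin{itemize}
\item[\textbf{(A4)}] $F=P(m)\cdot\varphi(x)$ and $G=Q(m)\cdot\varphi(x)$, where $m=\int\varphi\,d\mu$ and $P,Q:\R^k\to\R^k$ are bounded and $C^\infty$. Both costs are convex in $x$ for every $m\in\R^k$. The symmetric part of $\partial_mP$ is positive definite, and that of $\partial_mQ$ is positive semidefinite.
\end{itemize}
Such data exist whenever $(1,\varphi)$ is a basis of $A(J,L,x_0)$. For example, take $Q=0$ and $P_i(m)=\bar P_i+\varepsilon\arctan m_i$, where $\bar P\cdot\varphi\equiv\frac12|\Pi(x-x_0)|^2$ and $\varepsilon>0$ is small.

\begin{Theorem}\label{list}
The following are equivalent.
\begin{itemize}
\item[(i)] There are $O$, $F$ and $U$ satisfying (A1) and (A2) such that $\nabla U$ reduces to the moments $\varphi$.
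\item[(ii)] $(1,\varphi_1,\dots,\varphi_k)$ is a basis of some $A(J,L,x_0)$.
\end{itemize}
In this case, for all data satisfying (A4) and every $T$, equation \eqref{ME} with terminal condition $G$ has a smooth monotone solution
\[
U(t,x,\mu)=\Phi(t,m)\cdot\varphi(x)+c(t,m)
\]
on $[0,T]\times\R^d\times\mathcal P$, and $U'$ has rank $k$ for $t<T$.
\end{Theorem}

\begin{proof}
Theorem \ref{rep} and Lemma \ref{liouville} show that (i) implies (ii). It remains to construct $U$ under (ii) and (A4). For $q\in\R^k$ we can write
\[
\tfrac12|\nabla(q\cdot\varphi)|^2-\tfrac{\sigma^2}2\Delta(q\cdot\varphi)=R(q)\cdot\varphi+R_0(q),
\]
with $R$ and $R_0$ quadratic. Put $\mathcal H(m,q)=R(q)\cdot m+R_0(q)$. For $m=\int\varphi\,d\mu$, consider the forward-backward ODE
\begin{equation}\label{FBODE}
\dot m_s=-\partial_q\mathcal H(m_s,q_s),\qquad\dot q_s=R(q_s)-P(m_s),\qquad m_t=m,\quad q_T=Q(m_T).
\end{equation}

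\textbf{Existence for \eqref{FBODE}.} Fix a continuous path $(m_s)$ and solve the backward equation. The Hessian $S$ of $q\cdot\varphi$ satisfies $\dot S=S^2-\nabla^2F$, with $\nabla^2F\ge0$ and $S_T\ge0$. So $0\le S\le CI$. The gradient of $q\cdot\varphi$ at the origin then solves a linear equation with bounded coefficients. Thus $q$ exists on $[t,T]$ and is bounded independently of the path. The forward equation is affine in $m_s$, so Schauder's theorem gives a solution.

\textbf{Uniqueness for \eqref{FBODE}.} For any solution, $m_s=\int\varphi\,d\mu_s$, where $\mu_s$ is the law of the solution of the linear equation $dX_s=-\nabla(q_s\cdot\varphi)(X_s)\,ds+\sigma\,dW_s$ started from $\mu$. If $(\hat m,\hat q)$ is the difference of two solutions $(m,q)$ and $(\tilde m,\tilde q)$, then
\[
\frac d{ds}(\hat q_s\cdot\hat m_s)=-\frac12\int|\nabla(\hat q_s\cdot\varphi)|^2\,d(\mu_s+\tilde\mu_s)-\big(P(m_s)-P(\tilde m_s)\big)\cdot\hat m_s.
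\]
Since $\hat m_t=0$ and $\hat q_T\cdot\hat m_T\ge0$, we get $\hat m=0$ and then $\hat q=0$. The same computation for a solution $(\delta m,\delta q)$ of the linearized system gives
\begin{equation}\label{linear}
\delta q_t\cdot\delta m_t\ge\int_t^T\delta m_s\cdot\partial_mP(m_s)\,\delta m_s\,ds.
\end{equation}

\textbf{The master equation.} Set $\Phi(t,m)=q_t$ and $c(t,m)=-\int_t^TR_0(q_s)\,ds$. By \eqref{linear}, the linearized problem with $\delta m_t=0$ has only the zero solution. So the shooting map $q_t\mapsto q_T-Q(m_T)$ has an invertible derivative. By the implicit function theorem and uniqueness, $\Phi$ and $c$ are locally restrictions of $C^\infty$ functions of $(t,m)\in\R^{1+k}$.

Uniqueness also gives $\Phi(s,m_s)=q_s$ and $c(s,m_s)=-\int_s^TR_0(q_r)\,dr$. Differentiating at $s=t$, we obtain
\[
\partial_t\Phi-\partial_m\Phi\,\partial_q\mathcal H(m,\Phi)=R(\Phi)-P(m),\qquad\partial_tc-\partial_mc\cdot\partial_q\mathcal H(m,\Phi)=R_0(\Phi).
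\]
These equations are exactly \eqref{ME} for $U=\Phi\cdot\varphi+c$, and the terminal condition holds. Finally, $\langle U'\rho,\rho\rangle=\delta q_t\cdot\delta m_t$ with $\delta m_t=\langle\varphi,\rho\rangle$. For $t<T$, \eqref{linear} shows that this is positive unless $\delta m_t=0$. Hence $U$ is monotone and $U'$ has rank $k$.
\end{proof}

\begin{remark}
For $d=1$ the list consists of the mean, as in \cite{HL}, the second moment about a point, and the pair formed by the first two moments. In general, by \cite{JNW}, $J$ is a direct sum of spin factors and of algebras of real, complex or quaternionic Hermitian matrices. The latter occur when the state is a rectangular matrix $X$ and the statistic is $\mathbb E[XX^*]$. Taking all symmetric matrices and $L=\R^d$ shows that the bound in Theorem \ref{rep} is attained. If $\sigma_0>0$, condition (ii) remains necessary, and Lemma \ref{tangent}(iii) adds the requirement $\ran\Pi\subset L$.
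\end{remark}

\end{document}
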